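# A Single Online Agent Can Efficiently Learn Typical Mean Field Games, Without Contraction or Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time guarantees for learning stationary mean field games (MFGs) rest on structure such as contraction or monotonicity, and the worst case is intractable. We show that the hard games are atypical. Take any game whose reward is a smooth function of the population, and add to each entry of its reward table an independent logistic variable of scale $1/\varphi$, drawn once. With high probability, a single agent following one trajectory finds an $\epsilon$-Nash equilibrium of the resulting unregularized game in polynomial time, for every fixed $\varphi$, number of actions, and mixing parameter. The leading term of its sample cost has order $\epsilon^{-2}$ and does not depend on $\varphi$. For known games with pairwise interactions, the method finds an exact equilibrium in polynomially many pivots. The degree of the polynomial in the number of states is $O(\varphi^2)$, and we prove that this order is optimal.

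## 1 Introduction

A stationary MFG asks for a policy that is optimal against the population distribution it generates. Zhang, Chen and Di [1] showed that one agent can learn such a policy from its own trajectory with $\tilde O(\epsilon^{-2})$ samples. Their QM iteration approximates fixed-point iteration (FPI), so their theorem assumes that the FPI operator is a contraction.

This assumption is restrictive for three reasons: 1) without regularization, best responses jump, and the FPI operator is either constant or not Lipschitz [2]; 2) regularization strong enough to restore contraction biases the equilibrium; 3) the assumption cannot simply be dropped, because general stationary MFGs are PPAD-complete [3].

Worst-case hardness leaves the following question open:

> *Can a single online agent efficiently learn a typical mean field game, with no contraction, monotonicity, or regularization?*

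We answer it positively in the sense of smoothed analysis [4]. An adversary chooses the game, and each reward entry is then perturbed independently. The perturbation is fixed and shared by all agents, so best responses remain discontinuous. It may be any fixed fraction of the interaction strength, and the target accuracy may be arbitrarily smaller than the perturbation.

**Contributions.** Let $S$ and $A$ be the numbers of states and actions, $H$ the mixing parameter, and $1/\varphi$ the noise scale. Put
$$D=\varphi^2(AH)^7 .$$

- We propose QM pivoting (QMP), in which the agent follows a path of equilibria while a penalty on non-default actions is withdrawn. It learns an $\epsilon$-equilibrium in $\tilde O(S^2H^2\epsilon^{-2})+S^{O(D)}\epsilon^{-1}$ sweeps of the state-action space (Theorem 2).
- For pairwise interactions and a known kernel, QMP is Lemke's algorithm, and it finds an exact equilibrium in $S^{O(D)}$ pivots (Corollary 1).
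- Every learner needs $S^{\Omega(\varphi^2)}$ samples at accuracy $1/S$, already for $A=H=2$ (Theorem 3).

**Related work.** Finite-sample results for stationary MFGs mostly assume contraction [1, 5, 6], including recent average-reward results [7]. Other guarantees use monotonicity [8, 9] or a herding condition [10]. Model-elimination methods avoid these conditions but are not computationally efficient [11]. We know of no earlier smoothed polynomial bound for general MFGs.

For bimatrix games, smoothing the payoff matrices does not help: Nash equilibria remain PPAD-hard under inverse-polynomial noise [12] and even under constant noise [13]. Restricting players to smooth strategies helps at constant accuracy but not at inverse-polynomial accuracy [14].

Our method is classical complementary pivoting on a triangulation [15, 16]. The new part is the bound on the length of its path. First-moment counts of pivots and equilibria go back to Smale [17] and McLennan [18], and our estimate for near ties is a winner-gap argument in the style of Beier and Vöcking [19]. Replacing a distribution by a sample follows Lipton, Markakis and Mehta [20]. The constant cost per halving of the sample parallels the incremental entropy estimates of Wang and Zhao [21]. The lower bound reduces from a theorem of Chen and Teng [22].

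## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Mean Field Games

A game consists of finite sets $\mathcal S,\mathcal A$ of sizes $S,A\ge2$, a kernel $P(s'\mid s,a)$, a discount $\gamma\in(0,1)$, and a reward $r(s,a,\mu)$ for $\mu\in\Delta(\mathcal S)$. A stationary randomized policy $\pi$ has stationary distribution $\mu_\pi$. Its discounted value when the population is held at $\mu$ is $V_{\pi,\mu}$.

**Definition 1 (Mean field Nash equilibrium).** A policy $\pi$ is an $\epsilon$-MFNE if
$$(1-\gamma)\big[V_{\pi',\mu_\pi}(s)-V_{\pi,\mu_\pi}(s)\big]\le\epsilon\qquad\text{for all } s \text{ and }\pi'.$$
It is an exact MFNE if this holds with $\epsilon=0$.

**Assumption 1 (Minorization and coverage).** There are $H\ge2$ and $\nu\in\Delta(\mathcal S)$ with $P(s'\mid s,a)\ge\nu(s')/H$ for all $s,a,s'$. Under the uniform policy, every state-action pair has stationary probability at least $\lambda>0$.

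Minorization is the mixing condition of [7], and it is stronger than the uniform ergodicity of [1]. It holds, for example, when agents are replaced at rate $1/H$. We write
$$P=(1-\rho)\nu+\rho\tilde P,\qquad \rho=1-1/H .$$

### 2.2 Perturbed Games

**Assumption 2 (Smooth interaction).** The base reward $r_0(s,a,\cdot)$ is twice continuously differentiable. For all zero-sum vectors $h,h'$,
$$|r_0|\le1,\qquad |\nabla r_0[h]|\le\|h\|_1,\qquad |\nabla^2r_0[h,h']|\le\|h\|_1\|h'\|_1 .$$

**Assumption 3 (Perturbation).** The reward is $r(s,a,\mu)=r_0(s,a,\mu)+\xi(s,a)$. The $\xi(s,a)$ are independent, with distribution function $\Phi(x)=1/(1+e^{-\varphi x})$ and $\varphi\ge1$.

The constants in Assumption 2 are a normalization: rescaling a stronger interaction increases $\varphi$. The assumption includes every pairwise interaction $r_0(s,a,\mu)=\sum_yK(s,a,y)\mu(y)$ with $|K|\le1$, with no sign or symmetry condition.

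The upper bounds use only the following properties of the noise. Its log-distribution function $\psi=\log\Phi$ and its tails satisfy
$$0\le\psi'\le\varphi,\qquad|\psi''|\le\varphi^2,\qquad \Pr(|\xi(s,a)|>x)\le2e^{-x}. \tag{1}$$

## 3 Online Observations

The observation model is that of [1]. At each step the agent holds a population estimate $M$, chooses an action $a$ in its current state $s$, and observes $r(s,a,M)$ and the next state. It cannot reset its state. It knows $\mathcal S,\mathcal A,\gamma$ and $H$, but not $P$, $r$, $\nu$, $\lambda$ or $\varphi$.

In a *sweep at $M$*, the agent holds $M$ fixed and acts uniformly until it has tried every state-action pair. This reveals the table $r(\cdot,\cdot,M)$. The first visit to each pair also gives a fresh transition sample.

**Kernel estimate.** Given accuracy $\epsilon$ and failure probability $\delta$, both in $(0,1)$, set
$$\bar R=1+\log\frac{8SA}{\delta},\qquad \zeta=\frac{\epsilon}{12H\bar R},\qquad n_0=\Big\lceil\frac{2S^2}{\zeta^2}\log\frac{8S^2A}{\delta}\Big\rceil,\qquad N=\Big\lceil\frac{16S^2}{\epsilon}\Big\rceil .$$
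After $n_0$ sweeps, let $\hat P(s'\mid s,a)=(\text{count}(s,a,s')+1)/(n_0+S)$, counting one transition per pair and sweep.

**Reward estimate.** Number the states. The hyperplanes $M(I)=j/N$, for proper intervals $I$ of states and integers $j$, cut $\Delta(\mathcal S)$ into the simplices of the Freudenthal–Kuhn triangulation. Let $\hat r=\hat r_0+\xi$ be the piecewise affine interpolant of $r$ at its vertices. The agent evaluates a vertex, by one sweep, only when it needs that vertex.

To avoid degeneracy, the agent draws $U$ uniformly from $\Delta(\mathcal S)$ once and evaluates $\hat r$ at
$$\tilde M=(1-1/N)M+U/N .$$

## 4 Proposed Method

Fix a default action $a^\circ$ and charge a penalty $t\ge0$ for every other action. In terms of an occupancy measure $d$ and slacks $g$, the equilibrium conditions of the estimated game are
$$
\begin{aligned}
&Q(s,a)=\hat r(s,a,\tilde M)-t\,\mathbb 1\{a\ne a^\circ\}+\gamma\hat PV(s,a),\\
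&g(s,a)=V(s)-Q(s,a)\ge0,\qquad d(s,a)\ge0,\qquad d(s,a)g(s,a)=0,\\
&M=\textstyle\sum_a d(\cdot,a)=\sum_{s,a}d(s,a)\hat P(\cdot\mid s,a)\in\Delta(\mathcal S).
\end{aligned}\tag{2}
$$

A *cell* is specified by a grid simplex and a set $B\subset\mathcal S\times\mathcal A$ containing an action at every state. In the cell, $\tilde M$ lies in the simplex, $d=0$ outside $B$, and $g=0$ on $B$. The system (2) is linear in each cell.

**Algorithm 1 (QM pivoting).**

1. Run $n_0$ sweeps, form $\hat P$, and draw $U$.
2. Let $B$ consist of the default actions. Find the simplex containing the corresponding $\tilde M$ and sweep at its $S$ vertices. Start on the ray of solutions coming from $t=\infty$.
3. Follow the line of solutions in the current cell until an inequality becomes tight.
   - If $t=0$, return $\pi(a\mid s)=d(s,a)/M(s)$.
   - If $d(s,a)=0$ for a pair in $B$, remove that pair.
   - If $g(s,a)=0$ for a pair outside $B$, add that pair.
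   - If $\tilde M$ reaches a facet of its simplex, pass to the neighboring simplex and sweep at the new vertex.
4. Repeat step 3 in the new cell.

Each pivot takes $\mathrm{poly}(S,A)$ arithmetic operations. We call a solution with $t>0$ on the boundary of a cell a *breakpoint*.

## 5 Sample Complexity Analysis

The estimate $\hat P$ is independent of $\xi$. In Lemmas 1–4 and Theorem 1 we therefore treat it as a fixed kernel, write it as $P$, and assume that it satisfies the minorization condition with $\nu>0$. All proofs are in the appendix.

**Lemma 1 (Path).** Almost surely, QMP is well defined, visits no breakpoint twice, and reaches $t=0$. Every breakpoint has $t\le2H(1+\|\xi\|_\infty)$.

To count breakpoints, we need the probability that a policy is optimal against its own population. Let $\sigma$ be a deterministic policy defined on a set of $|\sigma|$ states, and let $F$ be a reward table. Define
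$$p(\sigma\mid F)=\Pr\big(\text{the optimal policy for }F+\xi\text{ extends }\sigma\big).$$
The optimal policy is almost surely unique. Sums over $\sigma$ always range over policies defined on all of $\mathcal S$, so $\sum_\sigma p(\sigma\mid F)=1$.

Put $F_t(\mu)=r_0(\cdot,\cdot,\mu)-t\,\mathbb 1\{a\neq a^\circ\}$. The difficulty is that each term of $\sum_\sigma p(\sigma\mid F_t(\mu_\sigma))$ uses a different table. The next lemma controls a nearly centered change of the table.

**Lemma 2 (Stability of partial policies).** Let $Y$ be a random table, independent of $\xi$. Suppose each entry satisfies $|\mathbb EY(s,a)|\le u^2$ and $\|Y(s,a)\|_{L^q}\le u\sqrt q$ for all $q\ge2$. Then, for every partial policy $\sigma$ and every table $F$,
$$p(\sigma\mid F)\le\exp\big(10\varphi^2A^3H^6|\sigma|u^2\big)\;\mathbb E\,p(\sigma\mid F+Y).$$

The exponent is quadratic in $u$. It also counts only the states where $\sigma$ is defined, although $Y$ may change rewards and optimal actions everywhere.

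We apply the lemma to the states visited by simulated lifetimes. A *lifetime* $\omega$ starts at $s_0\sim\nu$. In each state it stops with probability $1/H$, and otherwise it takes an action from $\pi$ and moves by $\tilde P$. Write $\pi[\omega]$ for its probability and $|\omega|$ for its number of states, counted with repetition. Its endpoint has law $\mu_\pi$. Define also
$$\mu^+_\pi(s)=\sum_{\omega\text{ ending at }s}e^{|\omega|/(4H)}\pi[\omega].$$

A *patch* $\Omega$ describes where a policy randomizes. To each state $s$ in its domain it assigns a distribution supported on exactly $k_s+1\ge2$ actions. Its dimension is $k=\sum_sk_s$. The policy $\sigma^\Omega$ follows $\Omega$ on that domain and $\sigma$ elsewhere. Put $w_\Omega(\mu)=\prod_s\mu(s)^{k_s}$.

Integration $d\Omega$ sums over domains and supports, and integrates the probabilities of all supported actions except the first at each state. The empty patch has dimension $0$ and weight $1$.

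**Lemma 3 (Decoupling).** There is a set $\mathcal E\subset\Delta(\mathcal S)$ with $|\mathcal E|\le S^{CD}$ such that, for all $t$ and $\Omega$,
$$\sum_\sigma p\big(\sigma\mid F_t(\mu_{\sigma^\Omega})\big)\,w_\Omega(\mu_{\sigma^\Omega})\le S^{CD}\sum_{M\in\mathcal E}\sum_\sigma p\big(\sigma\mid F_t(M)\big)\,w_\Omega(\mu^+_{\sigma^\Omega}).$$

The proof replaces the population by the endpoints of many lifetimes and then repeatedly discards half of them. With $m$ lifetimes left, about $mH$ decisions matter, and halving perturbs the rewards with $u^2=O(1/m)$. By Lemma 2, each halving costs a factor $e^{O(D)}$. After $O(\log S)$ halvings, the remaining sample is small enough to enumerate.

**Lemma 4 (Volume of patches).** For every deterministic policy $\sigma$ and every $k\ge0$,
$$\int_{\dim\Omega=k}w_\Omega(\mu^+_{\sigma^\Omega})\,d\Omega\le\frac{(16HA^3)^k}{k!}.$$

The factor $1/k!$ outweighs the factor of order $k^{k/2}$ from the Jacobian of the indifference conditions. This gives the pivot bound.

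**Theorem 1 (Smoothed length of the path).** Under Assumptions 2 and 3, the expected number of breakpoints with $t\le\bar t$ is at most $\bar t\,N\,S^{CD}$, for every $\bar t>0$.

**Theorem 2 (Sample complexity of QMP).** Suppose Assumptions 1–3 hold. With probability at least $1-\delta$ over the perturbation, the trajectory and the agent's coins, QMP returns an $\epsilon$-MFNE of the game with reward $r$. The numbers of sweeps and pivots are at most
$$T=\tilde O\Big(\frac{S^2H^2}{\epsilon^2}\Big)+\frac{S^{CD}\log(2/\delta)}{\delta\,\epsilon},$$
and the trajectory has length $\tilde O(HT/\lambda)$. Here $\tilde O$ hides logarithmic factors. The bounds do not depend on $\gamma$.

**Corollary 1 (Exact equilibria).** Suppose in addition that $r_0$ is affine in $\mu$, $P$ is known, and $\nu>0$. Run QMP with $\hat P=P$, $\tilde M=M$, and $\Delta(\mathcal S)$ as the only simplex. With probability at least $1-\delta$, it returns an exact MFNE within $S^{CD}\delta^{-1}\log(2/\delta)$ pivots.

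## 6 Lower Bound

For fixed $A$ and $H$, the exponent in Theorem 2 is $O(\varphi^2)$. No other method improves this order.

**Theorem 3 (Optimality of the exponent).** There is an absolute $c>0$ such that, for every sufficiently large $\varphi$, the following holds for infinitely many $S$. There is a kernel with $A=H=2$ and $\lambda=3/(8S)$ for which, at $\gamma=2/3$, the following task requires $S^{c\varphi^2}$ reward queries in the worst case: for every $r_0$ satisfying Assumption 2, return a $(1/S)$-MFNE of the perturbed game with probability at least $2/3$.

This holds for randomized learners that know $P$ and $\xi$ and receive the whole table $r(\cdot,\cdot,M)$ from each query $M$.

## 7 Conclusion

Contraction is not needed for a single online agent to learn a typical smooth MFG. Any fixed amount of independent reward noise makes the equilibrium path polynomially short, and the $\epsilon^{-2}$ rate of [1] carries over to the unregularized game.

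The result has limits. The degree of the polynomial grows with $A$ and $H$, and we have not optimized that dependence. The agent stores a kernel estimate, and the kernel does not depend on the population. Local couplings whose slope grows with $S$ correspond to growing $\varphi$, so the bound is not polynomial for them. Gaussian and uniform perturbations do not satisfy (1) and remain open.

# Appendix

## A Preliminary Lemmas

Let $L=\gamma\rho\tilde P$. Its row sums are at most $1-1/H$. Write $\mathbf e_s$ for the point mass at $s$.

**Lemma 5 (Regeneration).**

(a) Replacing $\gamma P$ by $L$ changes the value function of a policy, or the optimal value function, by a constant. It leaves all slacks unchanged. Under $L$, values are bounded by $H$ times the largest absolute reward.

(b) The endpoint of a lifetime has law $\mu_\pi$. Its length is geometric with mean $H$ under every policy, and $\mathbb Ee^{\tau|\omega|}\le(1-H\tau)^{-1}\le e^{2H\tau}$ for $0\le H\tau\le1/2$.

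(c) Moving probability between two actions at state $s$ changes $\mu_\pi$ at $\ell_1$ rate at most $2H\mu_\pi(s)$.

*Proof.* If $V$ solves a Bellman equation for $L$, then $V+\gamma(1-\rho)\nu V/(1-\gamma)$ solves it for $\gamma P$, with the same slacks. This gives (a).

Stationarity gives $\mu_\pi=(1-\rho)\nu(I-\rho\tilde P_\pi)^{-1}$. Expanding the inverse gives the endpoint law, and differentiating gives (c). Finally, $\mathbb Ee^{\tau|\omega|}=1/(1-H(1-e^{-\tau}))$. ∎

**Lemma 6 (Subsampling).** Let $X_1,\dots,X_m$ be independent centered vectors with $\|X_i\|_1\le2$. Let $M_0$ be fixed, and suppose $M_j=M_0+\frac1m\sum_{i\le j}X_i$ lies in $\Delta(\mathcal S)$ for $0\le j\le m$. Then $Y=F_t(M_m)-F_t(M_0)$ satisfies the moment conditions of Lemma 2 with $u^2=25/m$.

*Proof.* Expand each increment $r_0(s,a,M_j)-r_0(s,a,M_{j-1})$ to first order. The linear terms are martingale differences bounded by $2/m$. The remainders total at most $2/m$, which bounds the mean. By Azuma's inequality, the martingale has $L^q$ norm at most $3\sqrt{q/m}$. Adding the remainder gives at most $5\sqrt{q/m}$. ∎

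**Lemma 7 (Interpolation).** Each $\hat r_0(s,a,\cdot)$ is $2$-Lipschitz in $\ell_1$, and
$$\|\hat r_0(\tilde M)-r_0(M)\|_\infty\le4S/N\le\epsilon/(4S).$$

*Proof.* The vertices of a grid simplex can be ordered so that the successive differences are the vectors $(\mathbf e_i-\mathbf e_{i+1})/N$, $i<S$, in some order. Its diameter is therefore at most $2S/N$. Since $\|\tilde M-M\|_1\le2/N$, the error bound follows.

In direction $\mathbf e_i-\mathbf e_{i+1}$, the slope of the interpolant is within $4S/N$ of the derivative of $r_0$ at the first vertex. A zero-sum $h$ is a combination of these directions with coefficients at most $\|h\|_1/2$ in absolute value. So the Lipschitz constant is at most $1+2S^2/N\le2$. ∎

## B Analysis of the Path

### B.1 Proof of Lemma 1

Since $\nu>0$, every occupancy measure gives positive mass to every state. The occupancy measures supported in $B$ form a polytope of dimension $|B|-S$.

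View a cell as a polyhedron in $(d,g,V,t)$, before imposing the first line of (2). Its ambient dimension is
$$(|B|-S)+(SA-|B|)+S+1=SA+1 .$$
Its inequalities are $d\ge0$ on $B$, $g\ge0$ off $B$, $t\ge0$, and nonnegativity of the barycentric coordinates of $\tilde M$.

For almost every $U$, making any $j$ of these inequalities tight gives either the empty set or a set of codimension at least $j$. For $d$, $g$ and $t$ this follows from the dimension count. For the barycentric coordinates, restrict those concerned to a face of the occupancy polytope. If this affine map is onto, its zero set has the stated codimension. Otherwise its image, translated by $U$, almost surely misses zero.

On each cell, the first line of (2) says that an affine function of $(d,g,V,t)$ equals $\xi\in\mathbb R^{SA}$. Almost surely, $\xi$ avoids the images of all faces on which this function has rank below $SA$. In particular it avoids the images of faces of codimension at least two. The solutions in a cell thus form an interval of a line, and each endpoint has exactly one tight inequality.

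The function is invertible on the affine hull of the facet containing an endpoint, so the solution line crosses that facet transversally. Unless the facet is $t=0$, it belongs to exactly one other cell, the one named in Algorithm 1. Here we use that $\tilde M$ is interior to $\Delta(\mathcal S)$. Hence every breakpoint joins exactly two solution intervals.

In any solution, $V$ is an optimal value function, so solutions with bounded $t$ are bounded. By Lemma 5(a), under the default policy every other action has slack at least $t-2H(1+\|\xi\|_\infty)$, whatever $M$ is. When this is positive, the default policy gives the only solution. So there is exactly one unbounded interval, and there is no breakpoint in that range of $t$.

There are finitely many cells. The path starting from the ray cannot branch or return, so it ends at $t=0$. ∎

### B.2 Proof of Lemma 2

We use $L$ in place of $\gamma P$, by Lemma 5(a).

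**Step 1: a product formula.** Let $O$ be the set of pairs $(s,a)$ with $s$ in the domain of $\sigma$ and $a\ne\sigma(s)$. Then $|O|\le A|\sigma|$. Delete these pairs from the decision problem. For reward $F+\xi$, let $V$, $\pi$ and $g$ be the optimal value, optimal deterministic policy and slacks of the restricted problem. Put
$$\theta(s,a)=V(s)-F(s,a)-LV(s,a).$$
None of these depends on the noise in $O$.

Up to a null event, the unrestricted optimal policy extends $\sigma$ exactly when $\xi\le\theta$ on $O$. Hence
$$p(\sigma\mid F)=\mathbb E\exp\sum_O\psi(\theta).$$
Let $\theta^Y$ be the thresholds for $F+Y$. Let $\tilde{\mathbb E}$ denote expectation after tilting the noise by $\exp(\sum_O\psi(\theta))/p(\sigma\mid F)$. The table $Y$ remains independent of the noise. Jensen's inequality gives
$$\log\frac{\mathbb E\,p(\sigma\mid F+Y)}{p(\sigma\mid F)}\ge\sum_O\tilde{\mathbb E}\big[\psi(\theta^Y)-\psi(\theta)\big].\tag{3}$$

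**Step 2: linear part and regret.** Let $\ell$ be the value of $\pi$ for reward $Y$, and let
$$b(s,a)=Y(s,a)+L\ell(s,a)-\ell(s).$$
Given $\pi$, this is a linear form in $Y$ whose coefficients have total absolute value at most $2H$. Therefore
$$|\mathbb E_Yb|\le2Hu^2,\qquad\|b\|_{L^q(Y)}\le2Hu\sqrt q.\tag{4}$$

Write the restricted optimal value for $F+Y+\xi$ as $V+\ell+R$. Then $R\ge0$, and
$$R(s)=\max_a\{b(s,a)-g(s,a)+LR(s,a)\},\tag{5}$$
where the maximum is over undeleted actions and $b=g=0$ at $a=\pi(s)$.

Also $\theta^Y(s,a)=\theta(s,a)-b(s,a)+R(s)-LR(s,a)$. Dropping $R(s)\ge0$ and using (1),
$$\psi(\theta^Y)-\psi(\theta)\ge-\psi'(\theta)\,b-\tfrac12\varphi^2b^2-\varphi LR.\tag{6}$$

**Step 3: a rough bound on the regret.** Let $R^*$ be the unrestricted optimal value for reward $|b|$. It depends only on $\pi$ and $Y$, and $R\le R^*$.

Start the chain $\tilde P$ at $s$, and let $\chi_j$ be the law of $(s_j,a_j)$ under uniform actions. Under any policy, the law of $(s_j,a_j)$ is at most $A^{j+1}\chi_j$. Taking $q_j=2(j+1)$, Hölder's inequality gives
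$$R^*(s)\le\sqrt A\sum_{j\ge0}\rho^j\big(\mathbb E_{\chi_j}|b|^{q_j}\big)^{1/q_j}.$$
By (4), the $L^2(Y)$ norm of the last factor is at most $2Hu\sqrt{q_j}$. Since $\sum_j\rho^j\sqrt{j+1}\le H^{3/2}$,
$$\mathbb E_YR^*(s)^2\le8AH^5u^2.\tag{7}$$

**Step 4: near ties are rare.** Condition on $\pi$ and on the noise at the pairs $(s,\pi(s))$. This fixes $V$, $\theta$ and the tilt. The noise variables at the other undeleted pairs are then independent, each conditioned on $\xi\le\theta$. Their slacks $g=\theta-\xi$ satisfy
$$\Pr(g\le x)=1-\frac{\Phi(\theta-x)}{\Phi(\theta)}\le\varphi x,\qquad\text{so}\qquad \mathbb E(x-g)_+\le\tfrac12\varphi x^2\quad(x\ge0).$$

Since $b(s,a)+LR(s,a)\le R^*(s)$ and $R\ge0$, equation (5) implies
$$R(s)\le LR(s,\pi(s))+\sum_{a\ne\pi(s)}\big(R^*(s)-g(s,a)\big)_+ .$$
Iterate this along $\pi$. Average first over the slacks and then over $Y$. By (7),
$$\tilde{\mathbb E}R(s)\le H\cdot A\cdot\tfrac12\varphi\cdot8AH^5u^2=4\varphi A^2H^6u^2 .$$

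By (4) and (6), each summand in (3) is therefore at least
$$-(2\varphi H+4\varphi^2H^2+4\varphi^2A^2H^6)u^2\ge-10\varphi^2A^2H^6u^2 .$$
Summing over $O$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Put $c=250\varphi^2A^3H^6$, $m_0=\lceil8cH\rceil$ and $\tau_m=2c/m$. For $m\ge m_0$ we have $\tau_m\le1/(4H)$, and Lemma 5(b) gives
$$\big(\mathbb Ee^{\tau_m|\omega|}\big)^m\le e^{4cH}.\tag{8}$$
Let $\mathcal E$ be the set of empirical distributions of $m_0$ states. Then $|\mathcal E|\le S^{m_0}\le S^{CD}$.

Fix $t$ and $\Omega$, and list each patched state $s$ exactly $k_s$ times as $s_1,\dots,s_k$. Let $y$ range over $k$-tuples of lifetimes ending at $s_1,\dots,s_k$. Let $x$ range over all $m$-tuples of lifetimes, and let $M_x$ be the empirical distribution of their endpoints. For tuples, lengths add and probabilities multiply. Define
$$Z_m=\sum_{y,x}e^{\tau_m(|y|+|x|)}\sum_\sigma p\big(\sigma\mid F_t(M_x)\big)\,\sigma^\Omega[y]\,\sigma^\Omega[x].$$

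**Sampling.** Let $m_1=m_02^{\lceil\log_2S\rceil}$, so $m_1\ge S$. For fixed $\sigma$, draw $m_1$ independent lifetimes under $\sigma^\Omega$. Apply Lemma 6 with $X_i$ equal to the point mass at the $i$th endpoint minus $\mu_{\sigma^\Omega}$. Lemma 2, with $|\sigma|=S$, gives
$$p\big(\sigma\mid F_t(\mu_{\sigma^\Omega})\big)\le e^{c}\sum_x\sigma^\Omega[x]\,p\big(\sigma\mid F_t(M_x)\big).$$
Since $w_\Omega(\mu_{\sigma^\Omega})=\sum_y\sigma^\Omega[y]$, the left side of Lemma 3 is at most $e^cZ_{m_1}$.

**Halving.** Let $m\ge m_0$. Fix $y$ and a $2m$-tuple $x$. As a function of $\sigma$, the product $\sigma^\Omega[y]\sigma^\Omega[x]$ is either identically zero or a constant $W$ times the indicator that $\sigma$ extends a partial policy $\sigma_0$. This partial policy records the actions taken at unpatched states, so $|\sigma_0|\le|y|+|x|$. The inner sum in $Z_{2m}$ then equals $Wp(\sigma_0\mid F_t(M_x))$.

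Pair consecutive lifetimes of $x$, and form $x'$ by keeping a uniformly chosen member of each pair. Lemma 6 applies, with $X_i$ equal to plus or minus half the difference of the two endpoint masses. Lemma 2 gives
$$p\big(\sigma_0\mid F_t(M_x)\big)\le e^{c(|y|+|x|)/m}\,\mathbb E_{x'}\,p\big(\sigma_0\mid F_t(M_{x'})\big).$$

Note that $\tau_{2m}+c/m=\tau_m$. Expand the right side again as a sum over $\sigma$. For each choice of retained indices, the discarded lifetimes no longer enter the reward table, so we can sum them out using (8). This yields
$$Z_{2m}\le e^{4cH}Z_m .$$

**Enumeration.** In $Z_{m_0}$, bound $p(\sigma\mid F_t(M_x))$ by $\sum_{M\in\mathcal E}p(\sigma\mid F_t(M))$. Sum out $x$ using (8), and sum over $y$ using $\tau_{m_0}\le1/(4H)$. Then
$$Z_{m_0}\le e^{4cH}\sum_{M\in\mathcal E}\sum_\sigma p\big(\sigma\mid F_t(M)\big)\,w_\Omega(\mu^+_{\sigma^\Omega}).$$
The accumulated factor is $\exp\big(c+4cH(\lceil\log_2S\rceil+1)\big)\le S^{CD}$. ∎

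### B.4 Proof of Lemma 4

There are $k!/\prod_sk_s!\ge k!/A^k$ sequences of states in which each patched state $s$ occurs $k_s$ times. A $k$-tuple of lifetimes with such a sequence of endpoints visits the whole domain of $\Omega$. Hence
$$w_\Omega(\mu^+_{\sigma^\Omega})\le\frac{A^k}{k!}\sum_{y\text{ visiting all of }\operatorname{dom}\Omega}e^{|y|/(4H)}\sigma^\Omega[y].\tag{9}$$

Now generate $k$ lifetimes and a patch together. At the first visit to a state, patch it with probability $q=1/(8H)$. Otherwise use $\sigma$ there from then on. For a patched state, draw its support and probabilities from a law whose density is at least $A^{-2k_s}$. Such a law exists because
$$\sum_{j\ge2}\binom Aj\frac{A^{-2(j-1)}}{(j-1)!}\le\sum_{j\ge2}\frac1{j!}<1 .$$

For the pairs $(\Omega,y)$ in (9), this experiment has joint density at least
$$q^k(1-q)^{|y|}A^{-2k}\sigma^\Omega[y].$$
The lifetime lengths are still independent and geometric, and $(1-q)^{-1}\le e^{1/(4H)}$. Integrating (9) and using Lemma 5(b), we obtain the bound
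$$\frac{A^k}{k!}(8HA^2)^k\,\mathbb Ee^{|y|/(2H)}\le\frac{(16HA^3)^k}{k!}.\qquad∎$$

### B.5 Proof of Theorem 1

Integrate Lemma 3 over $\Omega$. Apply Lemma 4 for each $M$ and $\sigma$, and use $\sum_\sigma p(\sigma\mid F_t(M))=1$. For all $t$ and $k$, this gives
$$\int_{\dim\Omega=k}\sum_\sigma p\big(\sigma\mid F_t(\mu_{\sigma^\Omega})\big)\,w_\Omega(\mu_{\sigma^\Omega})\,d\Omega\le S^{CD}\frac{(16HA^3)^k}{k!}.\tag{10}$$

Fix a set $B$ of size $S+k$, and consider breakpoints at which $d$ has support exactly $B$. Let $\sigma$ select the first action of $B$ at each state. Let $E$ consist of the other $k$ pairs, located at states $s_1,\dots,s_k$. Their action probabilities $\alpha\in\mathbb R^k$ determine a patch $\Omega$ and the population $M=\mu_{\sigma^\Omega}$.

Write $\hat F=\hat r_0(\tilde M)-t\,\mathbb 1\{a\ne a^\circ\}$. Let $V$ be the value of $\sigma$ for reward $\hat F+\xi$ under $L$, and put $\theta(s,a)=V(s)-\hat F(s,a)-LV(s,a)$. Each threshold is a linear function of the noise on $\sigma$, plus a linear function of $\hat F$ with coefficient norm at most $2H$.

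At a breakpoint, $\xi=\theta$ on $E$ and $\xi\le\theta$ elsewhere. One further equation holds, of one of two types.

**Type I: an extra tie.** Here $\xi(s,a)=\theta(s,a)$ for some pair outside $B$. There are at most $SA$ choices. For this type we condition on $U$.

**Type II: a grid facet.** Here $\tilde M(I)=j/N$ for one of at most $S^2$ intervals $I$. Equivalently,
$$U(I)=v_j(\alpha):=j-(N-1)M(I).$$
For each $\alpha$, at most two integers $j$ give $v_j(\alpha)\in[0,1]$. The variable $U(I)$ has a beta density bounded by $S$. It is independent of the normalized restrictions of $U$ to $I$ and its complement. We condition on these restrictions and substitute $U(I)=v_j(\alpha)$ in $\tilde M$. After this substitution, $\|\partial_{\alpha_i}\tilde M\|_1\le2\|\partial_{\alpha_i}M\|_1$.

In both cases, condition also on the noise on $\sigma$. The equations then say that $k+1$ independent random variables equal a Lipschitz function $\Theta(\alpha,t)$ of $k+1$ variables.

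By Lemmas 5(c) and 7, every threshold satisfies, almost everywhere,
$$|\partial_{\alpha_i}\theta|\le16H^2M(s_i),\qquad|\partial_t\theta|\le2H .$$
The same bounds hold for $v_j/N$. Hadamard's inequality gives
$$|\det\nabla\Theta|\le\big(16H^2\sqrt{k+1}\big)^{k+1}w_\Omega(M)$$
for type I, and $N$ times this bound for type II.

By the area formula, the conditional expected number of solutions is an integral over $(\alpha,t)$. Its integrand is the product of $|\det\nabla\Theta|$, the joint density of the $k+1$ variables at $\Theta$, and the factors $\Phi(\theta)$ for the remaining pairs outside $\sigma$.

Use $\Phi'\le\varphi\Phi$ for each tied pair. The resulting product of $\Phi(\theta)$ runs over all pairs outside $\sigma$, and its average over the noise on $\sigma$ is $p(\sigma\mid\hat F)$. By Lemma 7, $\|\hat F-F_t(M)\|_\infty\le1/S$. Lemma 2, with deterministic $Y$ and $u^2=1/S$, therefore gives
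$$p(\sigma\mid\hat F)\le e^{10D}p\big(\sigma\mid F_t(M)\big).$$

Summing over $B$ and using (10), the expected number of breakpoints with $t\le\bar t$ is at most
$$\bar t\,(SA+2S^3N)\,S^{CD}\sum_{k\ge0}\big(16\varphi H^2\sqrt{k+1}\big)^{k+1}\frac{(16HA^3)^k}{k!}.$$
Since $(k+1)^{(k+1)/2}\le C^{k+1}\sqrt{k!}$, the series is at most $\sum_kx^{k+1}/\sqrt{k!}$ with $x=C\varphi H^3A^3$. By Cauchy–Schwarz this is at most $\sqrt2\,xe^{x^2}\le e^{CD}$. ∎

## C Proof of Theorem 2 and Corollary 1

**Kernel and noise.** By the strong Markov property, the $n_0$ recorded transitions from each pair are independent samples of $P(\cdot\mid s,a)$. Hoeffding's inequality shows that, with probability at least $1-\delta/4$, all their empirical frequencies are accurate to $\zeta/(2S)$. Adding one to the counts changes each by at most $S/n_0\le\zeta/(2S)$.

On this event, every row of $\hat P$ is within $\zeta$ of the true row in $\ell_1$. Moreover,
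$$\sum_{s'}\min_{s,a}\hat P(s'\mid s,a)\ge\frac1H-\zeta\ge\frac1{2H},$$
and all entries are positive. So $\hat P$ satisfies the hypotheses of Section 5 with parameter $2H$. It is independent of $\xi$, because the actions and transitions in these sweeps do not depend on rewards.

By (1), $1+\|\xi\|_\infty\le\bar R$ with probability at least $1-\delta/4$.

**Cost.** On these events, Lemma 1 places every breakpoint at $t\le4H\bar R$. By Theorem 1 and Markov's inequality, outside a further event of probability $\delta/4$ there are at most $16H\bar RNS^{CD}/\delta$ breakpoints. QMP uses $n_0+S$ initial sweeps and at most one sweep per pivot. This gives $T$.

From any state, after $\lceil H\log(2/\lambda)\rceil$ uniform steps, each pair has probability at least $\lambda/2$ of being tried next. By a union bound, with probability at least $1-\delta/4$, each of the first $T$ sweeps takes
$$O\big(H\lambda^{-1}\log(2/\lambda)\log(4SAT/\delta)\big)$$
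steps.

**Accuracy.** The output $\pi$ has stationary distribution $M$ under $\hat P$. It is optimal for $\hat P$ and reward $\hat r(\tilde M)$, with value $V$. The kernel $P_\pi$ contracts zero-sum vectors by $\rho$ in $\ell_1$, so $\|M-\mu_\pi\|_1\le H\zeta$.

The same $V$ shows that $\pi$ is optimal for the true kernel and the reward
$$r'=\hat r(\tilde M)+\gamma(\hat P-P)V .$$
By Lemma 5(a), $V$ is within $2H\bar R$ of a constant. Together with Lemma 7, this gives
$$\|r'-r(\mu_\pi)\|_\infty\le\frac\epsilon4+H\zeta+2H\bar R\zeta\le\frac\epsilon2 .$$
Replacing $r'$ by $r(\mu_\pi)$ changes every policy's value by at most $\epsilon/(2(1-\gamma))$. So $\pi$ is an $\epsilon$-MFNE. ∎

For Corollary 1, the interpolant equals $r$, and $M$ is always interior to $\Delta(\mathcal S)$. Thus (2) at $t=0$ is the exact equilibrium system, and only type I breakpoints occur. The count in Section B.5 is then at most $\bar tS^{CD}$. Apply the same tail bound and Markov's inequality. ∎

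## D Proof of Theorem 3

Call $\Psi:\{-n,\dots,n\}^m\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ a *Brouwer function* if $v+\Psi(v)$ always lies in the grid, and no two points at $\ell_\infty$ distance one have opposite nonzero values. We use the following result.

**Theorem (Chen and Teng [22, Theorem 2.2]).** For each $m\ge2$ there is $c_m>0$ such that, for all sufficiently large $n$, every randomized algorithm that finds a zero of any Brouwer function makes at least $c_mn^{m-1}$ expected queries on some input.

**Dynamics.** Let $k=2m$ be a power of two, fixed below, and let $J=n^{34}$. The actions are $\pm$. For $i\le k$ and $j\le J$, there is a decision state $(i,j,0)$ and there are two outcome states $(i,j,\pm)$. Thus $S=3kJ$.

Under $\tilde P$, action $a$ leads from $(i,j,0)$ to $(i,j,a)$, and outcome states are absorbing. Let $\nu$ be uniform on the decision states, and let $P=(\nu+\tilde P)/2$. Then $\lambda=3/(8S)$. Define
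$$u_i(\mu)=2k\sum_j\big[\mu(i,j,+)-\mu(i,j,-)\big].$$
For $\mu=\mu_\pi$, this is the average over $j$ of $\pi(+\mid i,j,0)-\pi(-\mid i,j,0)$.

The base reward is $0$ at decision states and $\pm G_i(\mu)$ at $(i,j,\pm)$. Since $L=\tilde P/3$, the advantage of $+$ over $-$ at $(i,j,0)$ is $G_i(\mu)+X_{ij}$. Here $X_{ij}$ is the difference, between $a=+$ and $a=-$, of
$$\xi((i,j,0),a)+\tfrac12\max_{a'}\xi((i,j,a),a').$$

The $X_{ij}$ are independent and identically distributed. Each is a difference of two independent copies of a variable with smooth density. Its density is therefore smooth, even, and maximal at $0$ by Cauchy–Schwarz.

Let $\kappa$ be twice that maximum. By scaling, $\kappa=c_0\varphi$ for an absolute $c_0>0$. The function $\chi(z)=2\Pr(\kappa X_{ij}\le z)-1$ is odd, satisfies $0\le\chi'\le1$, and has $\chi(z)=z+O(|z|^3)$.

Choose $k$ to be the largest power of two with $k\le\kappa^2/16$. Then $m=\Theta(\varphi^2)$. From now on $\varphi$ is fixed and $n\to\infty$, and $O(\cdot)$ may depend on $\varphi$.

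**Rewards.** Extend $\Psi$ outside its grid by $\Psi(v)=-\operatorname{sign}(v_i)\mathbf e_i$, where $i$ maximizes $|v_i|$. This creates no zeros and no opposite neighbors.

Take a smooth $w\ge0$ supported in $(-1,1)$ whose integer translates sum to one, and put
$$f(x)=\sum_{v\in\mathbb Z^m}\Psi(v)\prod_iw(x_i-v_i).$$
At most $2^m$ points contribute at $x$, and they are pairwise neighbors. Unless one of them is a zero of $\Psi$, we have $\|f(x)\|_1=1$. If $\|x\|_\infty\ge n+1$, all of them lie outside the grid, and $\langle f(x),x\rangle\le-n$.

Let $W$ be the Sylvester–Hadamard matrix of order $k$, divided by $\sqrt k$. It is symmetric and orthogonal, with eigenvalues $1$ and $-1$ of multiplicity $m$ each. Let $E\in\mathbb R^{k\times m}$ have orthonormal columns spanning the eigenspace for $1$. Set $h=n^{-5}$, $\eta=n^{-11}$, and
$$\kappa G(\mu)=Wu+\eta Ef(E^\top u/h),\qquad u=u(\mu).$$

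The linear part of $G$ has size and slope at most $2\sqrt k/\kappa\le1/2$. The other part has $C^2$ norm $O(\eta/h^2)=O(1/n)$. So Assumption 2 holds for large $n$.

**An equilibrium gives an approximate fixed point.** By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$, the empirical distribution function of $(X_{ij})_j$ is uniformly within $O(J^{-1/2})$ of its mean, for every $i$.

Let $\pi$ be a $(1/S)$-MFNE. Its expected slack at each state is at most $3/S$. So it takes the worse action with probability at most $3S^{-1/2}$ wherever the advantage exceeds $S^{-1/2}$ in absolute value. On the event above, the remaining decision states form an $O(S^{-1/2})$ fraction for each $i$.

Put $u=u(\mu_\pi)$ and $z=\kappa G(\mu_\pi)$, and apply $\chi$ coordinatewise. In Euclidean norm,
$$\|u-\chi(z)\|=O(n^{-17}).\tag{11}$$

**An approximate fixed point gives a zero.** Put $x=E^\top u$ and $\bar f=f(x/h)$. Suppose first that $\|x\|_\infty\ge(n+1)h$. Then
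$$\|z\|^2=\|u\|^2+2\eta\langle\bar f,x\rangle+\eta^2\|\bar f\|^2\le\|u\|^2-n^{-16}.$$
But (11), $\|\chi(z)\|\le\|z\|$ and $\|u\|\le\sqrt k$ give $\|u\|^2-\|z\|^2\le O(n^{-17})$. This is a contradiction, so $\|x\|=O(n^{-4})$.

Let $y=u-Ex$ and $z_0=E(x+\eta\bar f)$, so that $z=z_0-y$. Since $\chi$ is increasing, $\langle y,\chi(z)\rangle\le\langle y,\chi(z_0)\rangle$. Hence
$$\|y\|^2=\langle y,u\rangle\le\|y\|\big(\|z_0\|+O(n^{-17})\big).$$
It follows that $\|z\|=O(n^{-4})$. The cubic expansion of $\chi$ and (11) now give $\|z-u\|=O(n^{-12})$.

Since $E^\top(z-u)=\eta\bar f$, we obtain $\|\bar f\|=O(1/n)$. For large $n$, one of the points contributing at $x/h$ is therefore a zero of $\Psi$.

**Counting queries.** We can simulate a learner by drawing $\xi$ ourselves and answering each reward query with at most $2^m$ queries to $\Psi$. A learner that makes $q$ queries then yields a zero with probability at least $2/3-0.1>1/2$, and $2^m$ more queries identify and verify it. Repeating until success costs at most $2^{m+1}(q+1)$ expected queries.

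The theorem of Chen and Teng gives
$$q=\Omega(n^{m-1})=\Omega\big(S^{(m-1)/34}\big).$$
Since $m=\Theta(\varphi^2)$, this is at least $S^{c\varphi^2}$ for all sufficiently large $n$. ∎
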